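# Nearly optimal nonnegative convolution weights for noise removal: closed form and polynomial-time adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the removal of white Gaussian noise of known variance from a periodic image with $n$ pixels by averaging with nonnegative weights. The optimal weights filter of Jin, Grama, Kervrann and Liu minimizes an upper bound of the risk that ignores all cancellation in the bias. We consider the exact risk, for weights that are the same at every pixel. We prove that the triangular weights of that filter, computed from second differences instead of first differences, are nearly optimal among all nonnegative weights, for every image. They lose at most a factor $4\log n$ in mean squared error and $16\log^2 n$ in the mean squared error of the worst pixel, and both orders are sharp. The proof rests on a converse inequality that holds for every probability kernel and every shift-invariant norm. We then construct, for every $\eta>0$, a data-driven filter that runs in polynomial time and matches the best nonnegative weights within a factor $O(n^\eta)$ in any prescribed $L_p$ norm, $1\le p\le\infty$. A pointwise version holds for bounded images, on patches larger than the search window by a small power of its size. With the whole image as search window, the sup-norm filter is minimax within $O(n^\eta)$, simultaneously over all classes defined by uniform bounds on second differences.

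**Keywords:** image denoising, optimal weights, oracle inequality, converse inequality, entropy of random walks, box splines.

## 1 Introduction

Many denoising methods replace each pixel by an average of other pixels. We study such methods in the model

$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega=(\mathbb Z/N\mathbb Z)^2, \tag{1}$$

where $f$ is an unknown real image with $n=N^2\ge4$ pixels and the $\varepsilon(x)$ are independent centered Gaussian variables with known variance $\sigma^2>0$. Given a search window $U$ with $M$ elements, a weighted average has the form

$$w*v(x)=\sum_{s\in U}w(s)v(x-s),\qquad w(s)\ge0,\quad \sum_{s\in U}w(s)=1. \tag{2}$$

For deterministic weights its mean squared error at $x$ is

$$R_x(w)=\big(w*f(x)-f(x)\big)^2+\sigma^2\|w\|_2^2 . \tag{3}$$

In the non-local means filter [2] the weights are a prescribed function of a distance between patches, and analyses such as [3, 4, 5] start from that form. Jin, Grama, Kervrann and Liu [1] proposed to derive the weights from (3) instead. They bound the bias by the triangle inequality and show, extending [6], that the resulting criterion is minimized by a triangular kernel with an explicit bandwidth. Their aim is a filter with the optimal rate for each particular image.

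Two questions remain open in that work. The first is how much the triangle inequality loses, since a well-chosen average might cancel the errors of its terms in many ways. The second is whether the best weights can be matched from the data, since the risk bounds of [1] concern oracle filters under a Hölder condition. At one pixel the bias is a single linear form in $w$, which an oracle can often cancel by accident. As in [7], we therefore require one weight vector to serve all pixels of the image, or all pixels of a patch.

Our first result is that, for nonnegative weights serving the whole image, pairing $s$ with $-s$ accounts for all cancellation up to a logarithm. For every probability kernel $w$, every image and every shift-invariant norm,

$$\sum_s w(s)\Big\|f-\frac{f(\cdot+s)+f(\cdot-s)}2\Big\|\le4\log n\,\|w*f-f\| . \tag{4}$$

Hence the formula of [1], applied to second differences, solves the exact optimization problem up to a logarithmic factor, whose order we determine (Theorem 2.2 and Proposition 2.3). With first differences the loss can be a power of $n$.

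Our second result is that the best nonnegative weights can be matched in polynomial time, up to an arbitrarily small power of $n$ in $L_p$ (Theorem 3.1). For bounded images and enlarged patches, the same holds at a given pixel with a small power of $M$ (Theorem 3.2). Our third result gives a precise meaning to the optimal rate of a particular image. For the sup norm and $U=\Omega$, the closed form equals, up to logarithms, the minimax risk of all estimators over the images whose second differences are no larger than those of $f$ (Theorem 3.3).

The closest work on adaptation is that of Juditsky and Nemirovski [7], continued in [8]. Their polynomial-time estimator competes with an arbitrary filter $w$ at the price $\gamma^3\sqrt{\log M}$ in root mean squared error, where $\gamma=\sqrt M\|w\|_2$. This price is a large power of $M$ for thin or sparse averaging sets, and a power of $\gamma$ cannot be avoided for unrestricted filters (see [7, Section 3.1]). The methods of Lepski [10] and Goldenshluger and Lepski [11, 12] pay a logarithmic price for families of kernels with few parameters. Thresholding in the Fourier basis [9] competes with all convolution filters within a logarithm, but its guarantee concerns the $L_2$ loss. For $p=2$ it is stronger than Theorem 3.1.

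Converse inequalities for particular families of kernels are classical in approximation theory [13]. For general symmetric kernels and $1<p<\infty$, Bañuelos and Bogdan [14] bound the norm of signed combinations of second differences, whereas (4) bounds the sum of their norms and includes $p=1,\infty$. Related polylogarithmic bounds for quadratic forms occur in the sparsification of Cayley graphs [15]. We prove (4) by the entropy method for random walks [16], in the quantitative form of [17, 18].

Section 2 treats the oracle weights and constructs the adaptive filter. Section 3 states its statistical properties, and Section 4 gives examples and comparisons. The proofs are in Appendix A.

**Notations.** For a kernel $u$, $\|u\|_1$ and $\|u\|_2$ are the unnormalized norms. For an image, $\|g\|_{L_p}=(n^{-1}\sum_x|g(x)|^p)^{1/p}$ and $\|g\|_{L_\infty}=\max|g|$. The symbol $\|\cdot\|$ denotes a norm on images that is invariant under shifts, so that $\|u*g\|\le\|u\|_1\|g\|$. The Fourier transform is $\tilde g(\xi)=\sum_xg(x)e^{-2\pi i\xi\cdot x/N}$. With $\delta_s$ the unit mass at $s$, we put

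$$\nabla_s=\delta_0-\delta_s,\qquad D_s=\tfrac12\nabla_s*\nabla_{-s}=\delta_0-\tfrac12(\delta_s+\delta_{-s}).$$

The window $U\subset\Omega$ is symmetric, contains $0$ and has $M\ge2$ elements; $U=\Omega$ is allowed. The set of weights (2) is $\mathcal W$. In local statements $U=U_h=\{-h,\dots,h\}^2$ with $1\le h<N/2$, kernels are functions on $\mathbb Z^2$, and images are extended periodically. Logarithms are natural and $[z]_+=\max(z,0)$. Constants $c,C$ are absolute, and $c_r,C_r$ depend only on $r$.

## 2 Statistical framework and construction of the filter

For a shift-invariant norm define

$$R(w)=\|w*f-f\|^2+\sigma^2\|w\|_2^2,\qquad R^*=\min_{w\in\mathcal W}R(w).$$

For the $L_2$ norm, $R(w)$ is the average of (3) over the pixels. For the $L_\infty$ norm it is the maximum of (3).

### 2.1 Oracle weights

For a function $\phi\ge0$ on $U$ with $\phi(0)=0$, let

$$\mathcal J_\phi(w)=\Big(\sum_sw(s)\phi(s)\Big)^2+\sigma^2\|w\|_2^2 .$$

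By [1, Theorem 2.1], if $\phi\not\equiv0$, the unique minimizer of $\mathcal J_\phi$ on $\mathcal W$ is

$$w_\phi(s)=\frac{[a-\phi(s)]_+}{\sum_{s'}[a-\phi(s')]_+},\qquad\text{where } a>0 \text{ solves }\sum_s\phi(s)[a-\phi(s)]_+=\sigma^2. \tag{5}$$

If $\phi\equiv0$, the minimizer $w_\phi$ is uniform. We use (5) with

$$\phi_f(s)=\|D_s*f\|.$$

This compares the image with the midpoint of two opposite translates of it. The choice is justified by the following inequality, which assumes no symmetry or regularity of $w$.

**Theorem 2.1.** *For every probability kernel $w$ on $\Omega$, every image $f$ and every shift-invariant norm,*

$$\sum_sw(s)\phi_f(s)\le4\log n\,\|w*f-f\| .$$

*For the $L_2$ norm the factor $4\log n$ can be replaced by $2\sqrt{\log n}$.*

Proof: see Appendix A.1. ■

**Theorem 2.2.** *Let $w^\Delta$ be the weights (5) with $\phi=\phi_f$. For every image and every shift-invariant norm,*

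$$R^*\le R(w^\Delta)\le\mathcal J_{\phi_f}(w^\Delta)\le16\log^2n\cdot R^* .$$

*For the $L_2$ norm the factor $16\log^2n$ can be replaced by $4\log n$.*

Proof: The function $\phi_f$ is even, so $w^\Delta$ is even and $f-w^\Delta*f=\sum_sw^\Delta(s)D_s*f$. This gives the second inequality. For the third, use $\mathcal J_{\phi_f}(w^\Delta)\le\mathcal J_{\phi_f}(w)$ with $w$ a minimizer of $R$, and apply Theorem 2.1. ■

Neither order can be improved.

**Proposition 2.3.** *Let $N\ge4$ be a power of two, $U=\Omega$ and $\sigma=1$. There is an image with $R(w^\Delta)\ge c\log n\cdot R^*$ for the $L_2$ norm, and an image with $R(w^\Delta)\ge c\log^2n\cdot R^*$ for the $L_\infty$ norm.*

Proof: see Appendix A.2. ■

On a patch, a second kind of cancellation appears. The function $x_1^2-x_2^2$ is reproduced exactly by averages over centered squares, although its second differences do not vanish. The local form of Theorem 2.2 accordingly has a remainder, which decreases as the patch grows.

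**Proposition 2.4.** *Let $U=U_h$, let $P$ be a nonempty set of pixels, and put $\phi(s)=\max_{x\in P}|D_s*f(x)|$. For every integer $T\ge1$,*

$$\max_{x\in P}R_x(w_\phi)\le32\log^2(T^2M)\Big(\min_{w\in\mathcal W}\ \max_{x\in P+U_{2Th}}R_x(w)+\frac{\|f\|_{L_\infty}^2}{T^2}\Big).$$

Proof: see Appendix A.1. ■

### 2.2 Reduction to a family of polynomial size

The weights $w^\Delta$ depend on $f$. To obtain a computable filter, we replace the simplex $\mathcal W$ by an explicit finite family. Fix an integer $r\ge1$ and put $\ell=\lceil M^{1/r}\rceil$. For $\mathbf s=(s_1,\dots,s_r)\in U^r$ define

$$F_s=\sum_{|j|<\ell}\frac{\ell-|j|}{\ell^2}\,\delta_{js},\qquad K_{\mathbf s}=F_{s_1}*\dots*F_{s_r}. \tag{6}$$

Thus $K_{\mathbf s}$ is a cascade of $r$ one-dimensional triangular filters, or a discrete box spline [19]. Its support may extend beyond $U$. The use of progressions with few generators is in the spirit of inverse Littlewood–Offord theory [20].

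**Theorem 2.5.** *For every $w\in\mathcal W$ there is $\mathbf s\in U^r$ such that $\|K_{\mathbf s}\|_2\le2\ell\|w\|_2$ and, for all images and all shift-invariant norms,*

$$\|K_{\mathbf s}*f-f\|\le\tfrac43\,r\ell^2\log n\,\|w*f-f\| .$$

Proof: see Appendix A.3. ■

A list of $M^r$ kernels therefore always contains one whose risk is at most $C_rM^{4/r}\log^2n\cdot R^*$. The order $1/r$ of the exponent is the best possible for a list of this size.

**Proposition 2.6.** *Let $U=\Omega$ and $r\ge2$. For every family $\mathcal K$ of at most $n^r$ real kernels there is an image such that, in every $L_p$ norm,*

$$\min_{K\in\mathcal K}R(K)\ge c_r\,n^{1/(2r+1)}R^*.$$

Proof: see Appendix A.3. ■

For estimation at one pixel we must also reduce the remainder seen in Proposition 2.4. We do so by repeated filtering of the residual, Tukey's "twicing" [21]:

$$Q_{\mathbf s}=\delta_0-(\delta_0-K_{\mathbf s})^{*r}=K_{\mathbf s}*\sum_{i<r}(\delta_0-K_{\mathbf s})^{*i}. \tag{7}$$

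These kernels may take negative values. They satisfy $\|Q_{\mathbf s}\|_1\le2^r$ and $\|Q_{\mathbf s}\|_2\le2^r\|K_{\mathbf s}\|_2$, and for $U=U_h$ they are supported in $U_{r^2\ell h}$.

### 2.3 Algorithm and computational issues

We select from these families by the rule of Goldenshluger and Lepski [11, 12].

---

**Algorithm: adaptive cascade filter**

**Input:** the noisy image $v$, the noise level $\sigma$, the window $U$ and an integer $r\ge1$.

**Global version:** $\mathcal K=\{K_{\mathbf s}:\mathbf s\in U^r\}$, $\Lambda=1$, $X=\Omega$ and $|g|_X=\|g\|_{L_p}$.

**Pointwise version at $x_0$:** $\mathcal K=\{Q_{\mathbf s}:\mathbf s\in U_h^r\}$, $\Lambda=2^r$, $X=\{x_0\}$ and $|g|_X=|g(x_0)|$.

1. Set $\tau=2\Lambda\sigma\sqrt{2\log(2M^{2r+1}\operatorname{card}X)}$.
2. For each $K\in\mathcal K$ compute
$$\hat b(K)=\max_{K'\in\mathcal K}\big[\,|K'*(K*v-v)|_X-\tau\|K'\|_2\big]_+ .$$
3. Let $\hat K$ be the first minimizer of $\hat b(K)+\tau\|K\|_2$. Return $\hat f=\hat K*v$ on $X$.

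---

Applying a cascade costs $O(r\ell)$ operations per pixel, so the global version takes $O(r\ell nM^{2r})$ operations on real numbers. In the pointwise version, once the arrays $K$ and $K*v$ are stored, each pair $(K,K')$ needs one inner product of length at most $C_r\ell^2M$. The total is at most $C_rM^{2r+3}$ operations. Both costs are polynomial for fixed $r$.

## 3 Properties of the adaptive filter

### 3.1 Oracle inequalities

**Theorem 3.1.** *Let $1\le p\le\infty$ and let $R^*$ refer to the $L_p$ norm. For every image, the global filter satisfies*

$$\mathbb E\|\hat f-f\|_{L_p}^2\le C\,r^2\ell^4\log^2n\cdot R^* .$$

Proof: see Appendix A.4. ■

The expectation $\mathbb E\|w*v-f\|_{L_p}$ is at least $\|w*f-f\|_{L_p}$ by Jensen's inequality. It is also at least $\sqrt{2/\pi}\,\sigma\|w\|_2$, by comparison with the $L_1$ norm. Hence $R^*\le3\min_{w\in\mathcal W}\mathbb E\|w*v-f\|_{L_p}^2$, and the theorem compares $\hat f$ with the true risk of the best nonnegative filter. For fixed $r>4/\eta$ the factor is $O(n^\eta)$. For $r=\lceil\log_2M\rceil$ we have $\ell=2$, the factor is $O(\log^4n)$, and the running time is quasi-polynomial.

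The next result concerns the pointwise risk, which is the criterion of [1]. The competing weights may now be different for each pixel $x_0$.

**Theorem 3.2.** *Let $U=U_h$ and $N>4r^2\ell h$. Let $P=x_0+U_{4r^2\ell^4h}$. For every image, the pointwise filter satisfies*

$$\big(\mathbb E(\hat f(x_0)-f(x_0))^2\big)^{1/2}\le C_r\min_{w\in\mathcal W}\Big\{M^{4/r}\max_{x\in P}|w*f(x)-f(x)|+\sigma\sqrt{\log M}\,\|w\|_2\Big\}+C_r\frac{\|f\|_{L_\infty}}M .$$

*In particular, if $\|f\|_{L_\infty}\le\sigma\sqrt M$, then*

$$\mathbb E(\hat f(x_0)-f(x_0))^2\le C_rM^{8/r}\min_{w\in\mathcal W}\max_{x\in P}R_x(w). \tag{8}$$

Proof: see Appendix A.4. ■

### 3.2 Minimax optimality

In this subsection $U=\Omega$. For an arbitrary function $\omega:\Omega\to[0,\infty)$, consider the class

$$\mathcal F(\omega)=\{g:\ \|D_s*g\|_{L_\infty}\le\omega(s)\text{ for all }s\}$$

and its minimax risk over all estimators $\bar f$,

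$$\mathcal R(\omega)=\inf_{\bar f}\sup_{g\in\mathcal F(\omega)}\max_x\mathbb E_g(\bar f(x)-g(x))^2 .$$

Suitable choices of $\omega$ give isotropic and anisotropic Hölder–Zygmund classes of order at most two, ridge patterns and repeating textures. Let $\phi_\omega(s)=\sup_{g\in\mathcal F(\omega)}\|D_s*g\|_{L_\infty}$.

**Theorem 3.3.** *For every $\omega$, the value $J=\min_{w\in\mathcal W}\mathcal J_{\phi_\omega}(w)$, attained by the weights (5), satisfies*

$$\frac{J}{512\log^6n}\le\mathcal R(\omega)\le J .$$

*The global filter with $p=\infty$, which does not depend on $\omega$, satisfies*

$$\sup_{f\in\mathcal F(\omega)}\mathbb E\|\hat f-f\|_{L_\infty}^2\le C\,r^2\ell^4\log^8n\cdot\mathcal R(\omega).$$

Proof: see Appendix A.5. ■

If $\omega=\phi_f$, computed in the sup norm, then $\phi_\omega=\phi_f$. For each image, the risk of the best nonnegative weights, the triangular closed form and the minimax risk $\mathcal R(\phi_f)$ therefore agree up to powers of $\log n$.

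## 4 Examples and comparison with earlier methods

### 4.1 Examples

*First differences lose a power of $n$.* Let $f(x)=\cos(2\pi x_1/N)$, $\sigma=1$ and $U=\Omega$, and use the $L_2$ norm. For $|s_1|\le N/2$, the first difference $\|\nabla_s*f\|$ has order $|s_1|/N$. With this distance, (5) gives $a\asymp N^{-2/3}$. The weights are then supported on $O(N^{4/3})$ pixels, and their risk is at least $cn^{-2/3}$. The second difference has order $s_1^2/N^2$, and uniform weights on the strip $|s_1|\le N^{3/5}$ show that $R(w^\Delta)\le Cn^{-4/5}$.

*Nonnegativity cannot be replaced by a bound on $\|w\|_1$.* Let $f=\mathbf 1_{x_1=0}+\mathbf 1_{x_2=0}$, $\sigma=1$ and $U=\Omega$, and use the $L_\infty$ norm. Every $w\in\mathcal W$ has bias at least $1-w(0)$ at the origin, so $R^*\ge1/2$. Let $w_1,w_2$ be the averages along rows and along columns. The kernel $w_1+w_2-w_1*w_2$ has $\ell_1$ norm at most $3$, reproduces $f$, and has risk at most $2/N$.

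*Quasi-periodic textures.* In the setting of (8), suppose that $f(x)=g(Ax)$ on $P+U_h$, where $A$ is any real $q\times2$ matrix. Suppose also that $g$ is $\mathbb Z^q$-periodic and that, for some $0<\beta\le2$,

$$\big|g(y)-\tfrac12(g(y+z)+g(y-z))\big|\le\sigma\max_i|z_i|^\beta .$$

By the pigeonhole principle, for each integer $k\ge1$ at least $M/(4k^q)$ shifts $s\in U_h$ have $As$ within $1/k$ of $\mathbb Z^q$ in every coordinate. The set of all such shifts is symmetric, so uniform weights on it have bias at most $\sigma k^{-\beta}$. Optimizing $k$ in (8) gives a mean squared error $O(\sigma^2M^{-2\beta/(2\beta+q)+8/r})$, with a constant depending on $r$ and $q$. The filter uses no knowledge of $A$, $q$ or $\beta$.

### 4.2 Comparison with the state of the art

Let $b$ be the maximal bias of $w$ on a patch of radius $3h$. Given a bound $\gamma\ge\sqrt M\|w\|_2$, the estimator of [7, Theorem 4] has root mean squared error at most

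$$C\gamma^3\big(b+\sigma\gamma\sqrt{M^{-1}\log M}\big).$$

For weights spread evenly over $k$ pixels, the stochastic term has order $\sigma M^{3/2}k^{-2}\sqrt{\log M}$. It does not tend to zero when $k\le M^{3/4}$. In Theorem 3.2 the stochastic term is $C_r\sigma\sqrt{k^{-1}\log M}$, for every $k$ and every shape of the averaging set. In exchange, we require nonnegative competing weights, a bounded image and a larger patch, and the bias is multiplied by $M^{4/r}$.

Compared with [11], the selection rule is not new. The contribution is that a family with boundedly many parameters can represent all nonnegative weights. Compared with [1], the bounds of Section 3 concern a filter computed from the data, refer to the exact risk, and need no Hölder condition.

## 5 Conclusion

Triangular weights computed from second differences solve the exact optimal weights problem for every periodic image, up to a logarithmic factor of sharp order in $L_2$ and $L_\infty$. The same inequality reduces the simplex of weights to a list of polynomial size, which gives a data-driven filter within any small power of $n$ of the oracle.

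The filter is a theoretical construction: its running time has a large exponent, and we report no experiments. Proposition 2.6 concerns fixed lists of kernels and does not exclude other polynomial-time methods with a polylogarithmic loss. Our competing weights are constant over a square patch, so the results do not settle the rate near curved edges studied in [5].

## A Proofs of the main results

### A.1 Proof of Theorem 2.1 and Proposition 2.4

Let $w$ be a finitely supported probability kernel on $\Omega$ or on $\mathbb Z^2$. Put

$$\bar w=\tfrac12(\delta_0+w),\qquad\mu_t=\bar w^{*t},\qquad e_t(s)=\|\nabla_s*\mu_t\|_1,$$

with $\mu_0=\delta_0$. Then $e_t(s)$ is even in $s$ and nonincreasing in $t$. Let $H$ denote Shannon entropy. The first lemma is the known entropy estimate of [17, 18]; we include its proof.

**Lemma A.1.** *For every $T\ge1$, $\ \sum_{t<T}\sum_sw(s)e_t(s)^2\le8H(\mu_T)$.*

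Proof: We have $\mu_{t+1}=\sum_s\bar w(s)\,\delta_s*\mu_t$, and translation preserves entropy. Put $d(s)=\|\delta_s*\mu_t-\mu_{t+1}\|_1$. Pinsker's inequality gives

$$H(\mu_{t+1})-H(\mu_t)=\sum_s\bar w(s)\,\mathrm{KL}(\delta_s*\mu_t\,\|\,\mu_{t+1})\ge\frac14\Big(d(0)^2+\sum_sw(s)d(s)^2\Big).$$

Since $e_t(s)^2\le2d(0)^2+2d(s)^2$, we obtain $\sum_sw(s)e_t(s)^2\le8(H(\mu_{t+1})-H(\mu_t))$. Sum over $t$. ■

The next lemma shows that second differences are controlled by exactly the squares that appear in Lemma A.1.

**Lemma A.2.** *For all $s,s'$ and $T\ge1$,*

$$\nabla_s*\nabla_{s'}=\nu^T_{s,s'}*(\delta_0-w)+\nabla_s*\nabla_{s'}*\mu_{2T},\qquad\nu^T_{s,s'}=\frac12\sum_{t<2T}\nabla_s*\nabla_{s'}*\mu_t .$$

*Moreover,*

$$\|\nu^T_{s,s'}\|_1\le\sum_{t<T}e_t(s)e_t(s'),\qquad\|\nabla_s*\nabla_{s'}*\mu_{2T}\|_1\le e_T(s)e_T(s').$$

Proof: The identity follows by summing $\mu_t-\mu_{t+1}=\frac12\mu_t*(\delta_0-w)$. Since convolution is commutative,

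$$\nabla_s*\nabla_{s'}*\mu_t=(\nabla_s*\mu_{\lfloor t/2\rfloor})*(\nabla_{s'}*\mu_{\lceil t/2\rceil}).$$

This kernel has $\ell_1$ norm at most $e_{\lfloor t/2\rfloor}(s)\,e_{\lfloor t/2\rfloor}(s')$. Each value of $\lfloor t/2\rfloor$ occurs twice in the sum. ■

**Proof of Theorem 2.1.** On $\Omega$ we have $H(\mu_T)\le\log n$ for all $T$. Thus $\sum_te_t(s)^2<\infty$ whenever $w(s)>0$. For such $s$, take $s'=-s$ in Lemma A.2, divide by two and let $T\to\infty$. The series converges absolutely and the remainder tends to zero. We obtain kernels $\nu_s$ with

$$D_s=\nu_s*(\delta_0-w),\qquad\sum_sw(s)\|\nu_s\|_1\le4\log n. \tag{9}$$

The first assertion follows from $\|D_s*f\|\le\|\nu_s\|_1\|f-w*f\|$.

For the $L_2$ norm, note that $\tilde D_s(\xi)=1-\cos(2\pi\xi\cdot s/N)\ge0$. By (9), $\tilde D_s\le\|\nu_s\|_1|1-\tilde w|$. Parseval's identity then gives

$$\phi_f(s)^2\le\|\nu_s\|_1\,y(s),\qquad y(s)=n^{-2}\sum_\xi\tilde D_s(\xi)\,|1-\tilde w(\xi)|\,|\tilde f(\xi)|^2 .$$

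Since $\sum_sw(s)\tilde D_s=\operatorname{Re}(1-\tilde w)\le|1-\tilde w|$, we have $\sum_sw(s)y(s)\le\|w*f-f\|_{L_2}^2$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_sw(s)\phi_f(s)\Big)^2\le4\log n\,\|w*f-f\|_{L_2}^2 .\qquad■$$

**Proof of Proposition 2.4.** Work on $\mathbb Z^2$ with $w\in\mathcal W$. The measure $\mu_T$ is supported in $U_{Th}$, which has at most $T^2M$ points. Lemmas A.1 and A.2, together with the monotonicity of $e_t$, give

$$D_s=\nu_s^T*(\delta_0-w)+D_s*\mu_{2T},$$

where $\nu_s^T=\frac12\nu^T_{s,-s}$ is supported in $U_{2Th}$ for $s\in U_h$, and

$$\sum_sw(s)\|\nu_s^T\|_1\le4\log(T^2M),\qquad\sum_sw(s)\|D_s*\mu_{2T}\|_1\le\frac{4\log(T^2M)}T. \tag{10}$$

Consequently,

$$\sum_sw(s)\phi(s)\le4\log(T^2M)\Big(\max_{P+U_{2Th}}|w*f-f|+\frac{\|f\|_{L_\infty}}T\Big).$$

As $w_\phi$ is even, $\max_{x\in P}R_x(w_\phi)\le\mathcal J_\phi(w_\phi)\le\mathcal J_\phi(w)$. Squaring the last display finishes the proof. ■

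### A.2 Proof of Proposition 2.3

Let $N=2^k$ and $g_i(t)=\cos(2\pi2^it/N)$ for $0\le i<k$. Let $w_0$ be uniform on $\{(2^j,0):0\le j<k\}$. We use two facts. First, the terms with $i+j\ge k$ contribute nothing to $1-\tilde w_0(2^i,0)$, so

$$|1-\tilde w_0(2^i,0)|\le\frac1k\sum_{j:\,i+j<k}2\pi\,2^{i+j-k}\le\frac{2\pi}k. \tag{11}$$

Second, for each $t\not\equiv0\pmod N$ there is $i$ with $2^it\equiv N/2\pmod N$. For this $i$, $D_t*g_i=2g_i$.

For the $L_2$ norm take $f(x)=\sum_i(g_i(x_1)+g_i(x_2))$. The summands have disjoint spectra and squared norms between $1/2$ and $1$. Hence $\phi_f(s)\ge\sqrt2$ for all $s\ne0$. By (11), $R(w_0)\le(4\pi^2+1)/k$.

For the $L_\infty$ norm take

$$f(x)=4\cdot\mathbf 1_{x_2=0}+\sum_ig_i(x_1)\mathbf 1_{x_2=i}.$$

If $s\ne0$ and $s_2=0$, the second fact gives $\phi_f(s)\ge2$. If $s_2\ne0$, the first term contributes $4$ to $D_s*f(0)$ and the second at most $2$ in absolute value. So again $\phi_f(s)\ge2$. Let $w=w_0*w_0$. By (11), its bias is at most $4\pi/k$. The residue of $2^j+2^{j'}$ determines the unordered pair $\{j,j'\}$, so $\|w\|_2^2\le\max w\le2/k^2$. Thus $R(w)\le(16\pi^2+2)/k^2$.

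In both cases

$$2(1-w^\Delta(0))^2\le\mathcal J_{\phi_f}(w^\Delta)\le\mathcal J_{\phi_f}(\delta_0)=1.$$

Therefore $w^\Delta(0)\ge1/4$ and $R(w^\Delta)\ge1/16$. Since $k=\log n/\log4$, both claims follow. ■

### A.3 Proof of Theorem 2.5 and Proposition 2.6

**Lemma A.3.** *Work on $\Omega$ or on $\mathbb Z^2$. Put $\kappa=(\ell-1)^2$ in the first case and $\kappa=1$ in the second.*

*(i) For every $\mathbf s$ there are kernels $\pi_i$ with $\|\pi_i\|_1\le\ell^2/6$ and $\delta_0-K_{\mathbf s}=\sum_{i=1}^r\pi_i*D_{s_i}$.*

*(ii) If $w\in\mathcal W$ and $A\subset U$ has $w$-mass at least $1/2$, there is $\mathbf s\in A^r$ with $\|K_{\mathbf s}\|_2^2\le(1+4\kappa)\|w\|_2^2$.*

Proof: Let $I$ be the difference of two independent variables that are uniform on $\{0,\dots,\ell-1\}$. Then $F_s$ is the law of $Is$, and $\mathbb P(I=0)=1/\ell$, $\mathbb EI^2=(\ell^2-1)/6$.

(i) By symmetry, $\delta_0-F_s=\mathbb ED_{Is}$. For $j\ge1$ we have $\nabla_{js}=\nabla_s*(\delta_0+\dots+\delta_{(j-1)s})$. So $D_{\pm js}$ is the convolution of $D_s$ with a nonnegative kernel of mass $j^2$. It remains to use

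$$\delta_0-K_{\mathbf s}=\sum_iF_{s_1}*\dots*F_{s_{i-1}}*(\delta_0-F_{s_i}).$$

(ii) The Cauchy–Schwarz inequality gives $\operatorname{card}A\ge1/(4\|w\|_2^2)$. The kernel $K_{\mathbf s}$ is the convolution of a probability kernel with its reflection, so it is maximal at $0$. Hence

$$\|K_{\mathbf s}\|_2^2\le K_{\mathbf s}(0)=\mathbb P(I_1s_1+\dots+I_rs_r=0),$$

where the $I_i$ are independent copies of $I$.

Now draw $s_1,\dots,s_r$ independently and uniformly from $A$. All the $I_i$ vanish with probability $\ell^{-r}\le1/M\le\|w\|_2^2$. Otherwise some $I_i\ne0$, and we condition on all variables except $s_i$. An equation $I_is_i=x$ has at most one solution in $\mathbb Z^2$ and at most $I_i^2$ solutions in $\Omega$. The average of $K_{\mathbf s}(0)$ is therefore at most $\|w\|_2^2+\kappa/\operatorname{card}A$, and some $\mathbf s\in A^r$ attains this bound. ■

**Proof of Theorem 2.5.** By (9) and Markov's inequality, the set $A=\{s:w(s)>0,\ \|\nu_s\|_1\le8\log n\}$ has $w$-mass at least $1/2$. Choose $\mathbf s\in A^r$ by Lemma A.3(ii). The bound on $\|K_{\mathbf s}\|_2$ follows from $1+4(\ell-1)^2\le4\ell^2$. By Lemma A.3(i),

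$$\delta_0-K_{\mathbf s}=\Big(\sum_i\pi_i*\nu_{s_i}\Big)*(\delta_0-w),$$

and the first factor has $\ell_1$ norm at most $\frac43r\ell^2\log n$. ■

**Proof of Proposition 2.6.** Put $m=2r+1$, and call $K$ *small* if $\|K\|_2^2\le n^{-1/2}/4$. By Parseval's identity, a small kernel has at most $\sqrt n$ frequencies with $|\tilde K|\ge1/2$. Since $n^r\cdot n^{m/2}<n^m$, there is a tuple $(\xi_1,\dots,\xi_m)$ such that every small $K\in\mathcal K$ has $|\tilde K(\xi_i)|<1/2$ for some $i$. Let

$$f(x)=\sigma n^{-1/4}\sum_{i=1}^m\cos(2\pi\xi_i\cdot x/N).$$

Then $\tilde f(\xi_i)/n\ge\sigma n^{-1/4}/2$ for every $i$. For small $K\in\mathcal K$ it follows that

$$\|K*f-f\|_{L_p}\ge\|K*f-f\|_{L_1}\ge\sigma n^{-1/4}/4 .$$

The other kernels have variance at least $\sigma^2n^{-1/2}/4$. So $R(K)\ge\sigma^2n^{-1/2}/16$ for all $K\in\mathcal K$.

Let $k=\lceil n^{1/(4m)}\rceil$. Let $B$ be the set of $s$ such that every $\xi_i\cdot s/N$ is within $1/k$ of an integer. This set is symmetric, and it has at least $n/k^m$ elements by the pigeonhole principle. Uniform weights on $B$ have bias at most $2\pi^2m\,\sigma n^{-1/4}k^{-2}$ at each pixel, and variance at most $2^m\sigma^2n^{-3/4}$. As $m\ge5$, we get $R^*\le C_r\sigma^2n^{-1/2-1/m}$. ■

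### A.4 Proof of Theorems 3.1 and 3.2

We first recall the argument of [11, 12] in the form needed here. For $K\in\mathcal K$ put

$$b(K)=\max_{K'\in\mathcal K\cup\{\delta_0\}}|K'*(K*f-f)|_X .$$

**Lemma A.4.** *In the setting of either theorem,*

$$\big(\mathbb E|\hat f-f|_X^2\big)^{1/2}\le3\min_{K\in\mathcal K}\big(b(K)+\tau\|K\|_2\big)+9\Lambda^2\sigma M^{-1/2}.$$

Proof: Let $\zeta$ be the largest absolute value among the variables

$$\frac{K'*(K*\varepsilon-\varepsilon)(x)}{\|K'\|_2},\qquad\frac{K*\varepsilon(x)}{\|K\|_2}\qquad(K,K'\in\mathcal K,\ x\in X).$$

There are at most $2M^{2r}\operatorname{card}X$ of them. Each is centered Gaussian with standard deviation at most $2\Lambda\sigma$. In the pointwise case this uses $N>4r^2\ell h$, which ensures that the noise values involved come from distinct pixels.

A standard Gaussian variable $G$ satisfies $\mathbb E[|G|-z]_+^2\le2e^{-z^2/2}$ for $z\ge0$. Hence $Y=\Lambda[\zeta-\tau]_+$ satisfies $\mathbb EY^2\le8\Lambda^4\sigma^2/M$. Since $\|K\|_2\le\Lambda$ on $\mathcal K$,

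$$\hat b(K)\le b(K)+Y,\qquad|K*v-f|_X\le b(K)+\tau\|K\|_2+Y .$$

By commutativity and the choice of $\hat K$,

$$
\begin{aligned}
|\hat K*v-K*v|_X&\le|\hat K*(K*v-v)|_X+|K*(\hat K*v-v)|_X\\
&\le\hat b(K)+\tau\|\hat K\|_2+\hat b(\hat K)+\tau\|K\|_2\le2\big(\hat b(K)+\tau\|K\|_2\big).
\end{aligned}
$$

Thus $|\hat f-f|_X\le3(b(K)+\tau\|K\|_2+Y)$ for every $K\in\mathcal K$. ■

Every $w\in\mathcal W$ has $\|w\|_2\ge M^{-1/2}$. The last term of the lemma is therefore absorbed by the variance terms below.

**Proof of Theorem 3.1.** Here $b(K)=\|K*f-f\|_{L_p}$ and $\tau\le C\sigma\sqrt{r\log n}$. Apply Lemma A.4 with the kernel that Theorem 2.5 associates with a minimizer of $R$. ■

**Proof of Theorem 3.2.** Work on $\mathbb Z^2$. Fix $w\in\mathcal W$, and put $b_P=\max_P|w*f-f|$ and $T=\ell^4$. By (10) and Markov's inequality, the set

$$A=\{s\in U_h:\ \|D_s*\mu_{2T}\|_1\le8\log(T^2M)/T\}$$

has $w$-mass at least $1/2$. Choose $\mathbf s\in A^r$ by Lemma A.3(ii), and write $K=K_{\mathbf s}$ and $Q=Q_{\mathbf s}$. Then $\|Q\|_2\le2^r\sqrt5\,\|w\|_2$.

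We have $\log(T^2M)\le(8+r)\log\ell\le9r\ell$. So Lemma A.3(i) gives

$$\|(\delta_0-K)*\mu_{2T}\|_1\le\frac{r\ell^2}6\cdot\frac{72r\ell}{\ell^4}=\frac{12r^2}\ell. \tag{12}$$

By (7), the bias of $Q$ decomposes as

$$f-Q*f=(\delta_0-K)^{*r}*\frac12\sum_{t<2rT}\mu_t*(f-w*f)+\big((\delta_0-K)*\mu_{2T}\big)^{*r}*f .$$

Evaluate this at a point of $x_0+U_{r^2\ell h}$. The first term uses values of $f-w*f$ within distance $(2r^2\ell+2rT)h\le4r^2\ell^4h$ of $x_0$, hence in $P$. Its absolute value is at most $2^rrT\,b_P$. By (12) and $\ell^r\ge M$, the second term is at most $(12r^2)^r\|f\|_{L_\infty}/M$ in absolute value.

Every kernel in $\mathcal K$ is supported in $U_{r^2\ell h}$ and has $\ell_1$ norm at most $2^r$. Since $\ell\le2M^{1/r}$, we conclude that

$$b(Q)\le C_r\big(M^{4/r}b_P+\|f\|_{L_\infty}/M\big).$$

As $\tau\le C_r\sigma\sqrt{\log M}$, Lemma A.4 gives the first assertion. For (8), use $\log M\le C_rM^{8/r}$ and $\|f\|_{L_\infty}/M\le\sigma\|w\|_2$. ■

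### A.5 Proof of Theorem 3.3

We first show that pure second differences control mixed ones.

**Lemma A.5.** *For every image $g$, every shift-invariant norm and all $s,s'\in\Omega$,*

$$\|\nabla_s*\nabla_{s'}*g\|\le8\log n\,\sqrt{\|D_s*g\|\,\|D_{s'}*g\|}.$$

Proof: For $0<\alpha<1$, define a probability kernel $w$ by $\delta_0-w=\alpha D_s+(1-\alpha)D_{s'}$. Lemma A.1 gives

$$2\sqrt{\alpha(1-\alpha)}\sum_te_t(s)e_t(s')\le\sum_t\big(\alpha e_t(s)^2+(1-\alpha)e_t(s')^2\big)\le8\log n .$$

Letting $T\to\infty$ in Lemma A.2, we obtain

$$\|\nabla_s*\nabla_{s'}*g\|\le8\log n\,\frac{\alpha\|D_s*g\|+(1-\alpha)\|D_{s'}*g\|}{2\sqrt{\alpha(1-\alpha)}} .$$

Take the infimum over $\alpha$. ■

**Proof of Theorem 3.3.** Write $\phi=\phi_\omega$. This function is even, vanishes at $0$ and is at most $\omega$. The weights $w_\phi$ are even, so $\max_xR_x(w_\phi)\le J$ for every image in $\mathcal F(\omega)$. This proves $\mathcal R(\omega)\le J$. It also shows that $R^*\le J$ on $\mathcal F(\omega)$, so the last assertion will follow from Theorem 3.1 and the lower bound.

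For the lower bound we use a two-point argument, as in [22]. The task is to construct a peaked element of $\mathcal F(\omega)$ with small energy. Define

$$\rho(x)=\inf\Big\{\sum_i\sqrt{\phi(s_i)}:\ s_1+\dots+s_k=x,\ k\ge1\Big\}.$$

The function $\rho$ is even and subadditive, and $\rho(0)=0$. If $x=\sum_is_i$, then $\nabla_x$ is a sum of translates of the $\nabla_{s_i}$. Expanding $D_x=\frac12\nabla_x*\nabla_{-x}$ and applying Lemma A.5 to each element of $\mathcal F(\omega)$, we get

$$\rho^2\le\phi\le4\log n\cdot\rho^2. \tag{13}$$

Define $\theta>0$ by $4\theta^2\log^3n=\sqrt{J/2}$, and put

$$u=e^{-\rho/\theta},\qquad g=\theta^2\,\frac{u*u}{\|u\|_2^2}.$$

Since $u$ is even, $g(0)=\theta^2$.

Subadditivity gives $|u(x)-u(x-s)|\le\theta^{-1}\rho(s)\max(u(x),u(x-s))$. Hence $\|\nabla_s*u\|_2^2\le2\theta^{-2}\rho(s)^2\|u\|_2^2$. By the Cauchy–Schwarz inequality and (13),

$$\|D_s*g\|_{L_\infty}\le\frac{\theta^2\|\nabla_s*u\|_2^2}{2\|u\|_2^2}\le\rho(s)^2\le\omega(s).$$

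Thus $g\in\mathcal F(\omega)$.

Let $S=\{\rho\le\theta\log n\}$. By (13), $\phi\le\sqrt{J/2}$ on $S$. Uniform weights on $S$ give $J\le J/2+\sigma^2/\operatorname{card}S$, so $\operatorname{card}S\le2\sigma^2/J$. Outside $S$ we have $u\le1/n$, and $\|u\|_2\ge u(0)=1$. Therefore

$$\|u\|_1\le\sqrt{\operatorname{card}S}\,\|u\|_2+1\le2\sqrt{\operatorname{card}S}\,\|u\|_2 .$$

By Young's inequality,

$$\|g\|_2\le\theta^2\frac{\|u\|_1}{\|u\|_2}\le2\theta^2\sigma\sqrt{2/J}=\frac\sigma{2\log^3n}\le\sigma .$$

The laws of $v$ under the images $0$ and $g$ thus have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$. Under one of them, any estimator errs at the origin by at least $\theta^2/2$ with probability at least $1/4$. Hence

$$\mathcal R(\omega)\ge\frac{\theta^4}{16}=\frac J{512\log^6n}.\qquad■$$

## References

[1] Q. Jin, I. Grama, C. Kervrann, and Q. Liu. Non-local means and optimal weights for noise removal. *SIAM J. Imaging Sciences*, 10(4):1878–1920, 2017.

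[2] A. Buades, B. Coll, and J.-M. Morel. A review of image denoising algorithms, with a new one. *Multiscale Modeling & Simulation*, 4(2):490–530, 2005.

[3] V. Duval, J.-F. Aujol, and Y. Gousseau. A bias-variance approach for the nonlocal means. *SIAM J. Imaging Sciences*, 4:760–788, 2011.

[4] E. Arias-Castro, J. Salmon, and R. Willett. Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sciences*, 5(3):944–992, 2012.

[5] A. Maleki, M. Narayan, and R. G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33(3):370–387, 2012.

[6] J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.*, 6(5):1122–1137, 1978.

[7] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27(2):157–179, 2009.

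[8] D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski. Structure-blind signal recovery. In *Advances in Neural Information Processing Systems*, 2016.

[9] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

[10] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[11] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14(4):1150–1190, 2008.

[12] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3):1608–1632, 2011.

[13] Z. Ditzian and K. G. Ivanov. Strong converse inequalities. *J. Anal. Math.*, 61:61–111, 1993.

[14] R. Bañuelos and K. Bogdan. Lévy processes and Fourier multipliers. *J. Funct. Anal.*, 250(1):197–213, 2007.

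[15] J.-T. Hsieh, D. Z. Lee, S. Mohanty, A. Putterman, and R. Y. Zhang. Sparsifying Cayley graphs on every group. Preprint, 2025.

[16] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11(3):457–490, 1983.

[17] A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 60(6):2095–2113, 2010.

[18] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 43(5):2332–2373, 2015.

[19] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

[20] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 169(2):595–632, 2009.

[21] J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

[22] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.*, 19(2):668–701, 1991.
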